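# A Short Convergence Proof for Stochastic Over-subscription Planning with Hierarchies of MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Meuleau, Brafman and Benazera (2006) introduced two hierarchical algorithms for stochastic over-subscription planning. Their main result is that, under a *reset* assumption, both reach a globally optimal policy in finitely many iterations. We prove this directly, without the convergence theory of ordinary or asynchronous policy iteration and without assuming that macro-actions terminate. We fix two conventions. Ties go to the current policy, as in the policy iteration analyzed in the original proofs, and the sub-problems model the reset in full. Small examples show that the result can fail when either convention is dropped.

## Introduction

An over-subscribed planner has more goals than its resources allow, and must choose which to pursue. When actions have uncertain outcomes, this is a large Markov decision process (MDP). Meuleau, Brafman and Benazera (2006), henceforth MBB, split it into a root process and one leaf process per goal. Their *sub-process pairs* and *abort-update* algorithms solve these pieces in turn. Their two theorems state that both algorithms find a globally optimal policy in finitely many iterations, provided that a leaf loses its private progress whenever it is left.

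The original proofs look inside the sub-problem solver. They take it to be policy iteration and track where the local values agree with the global ones at each inner step. They then invoke the convergence of policy iteration with partial improvements for one algorithm, and of asynchronous policy iteration for the other.

We treat the solver as a black box and follow a single function: the best value $V_\mu$ obtainable with the current macro-actions $\mu$. The argument has three steps.

1. $V_\mu$ never decreases.
2. There are finitely many choices of $\mu$, so some iteration leaves $V_\mu$ unchanged.
3. In that iteration no action improves on $V_\mu$ anywhere, so $V_\mu$ is optimal.

Only the first step needs an idea, and only for abort-update. There we look at the states where the value would drop the most. The old and new policies agree on these states and never leave them, so the value cannot have dropped.

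Ties need attention because rewards are not discounted. We resolve them in favor of the current policy, as policy iteration does. The pairs algorithm needs this only to stop, whereas abort-update can oscillate in value without it. We also make two corrections to MBB's description of a pair so that it models the reset. The Examples section justifies each of these choices.

## Problem Formulation

### Stochastic OSPs

A stochastic over-subscription planning problem (SOSP) consists of finite factored MDPs $M_0,\dots,M_n$, with $n\ge 1$ and disjoint action sets $A_0,\dots,A_n$. The actions of each process read and write only its own variables. Any variable common to two *leaves* $M_i,M_j$ ($i,j>0$) also belongs to the *root* $M_0$. We write $x\in S_0$ for an assignment to the root variables, $y$ for an assignment to the private variables of a leaf, and $y_i^0$ for the initial private assignment of leaf $i$.

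Rewards are paid only when one of $n$ root variables $\mathit{Done}_i$ becomes true, and these variables never become false again. Hence a run has at most $n$ non-zero rewards. We make no assumption about their signs.

### Policies

The *value* of a policy is its expected total reward, as a function of the starting state. Inequalities between value functions are pointwise.

We use one textbook fact (Puterman 1994, Chapter 7). In a finite MDP where the sum of absolute rewards is uniformly bounded over runs, some deterministic stationary policy is optimal from every state, among all history-dependent randomized policies. To *solve* an MDP is to return such a policy and its value. This fact is already needed for the algorithms to be well defined.

Let $T$ denote transition probabilities and $r$ expected one-step rewards. Call a function $V$ *unimprovable at $s$* if

$$V(s)\ \ge\ r(s,a)+\sum_{s'}T(s,a,s')\,V(s')\qquad\text{for every action } a \text{ at } s. \tag{1}$$

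The optimal value $V^*$ of an MDP is unimprovable at all its states, since the right side is then the value of doing $a$ and continuing optimally. The following converse goes back to Blackwell (1967).

**Lemma 1.** *In an MDP as above, if $V\ge0$ is unimprovable at every state, then $V\ge V^*$.*

*Proof.* Run any policy from $s$, obtaining states $s_t$ and rewards $r_t$. Applying (1) $N$ times gives

$$V(s)\ \ge\ \mathbb E\,[\,r_0+\dots+r_{N-1}+V(s_N)\,]\ \ge\ \mathbb E\,[\,r_0+\dots+r_{N-1}\,].$$

Let $N\to\infty$ and use bounded convergence. □

### The *Reset* Assumption

The reset assumption says that whenever leaf $i$ receives control, its private variables take the value $y_i^0$. The private variables of inactive leaves therefore have no effect on the future, and the global process is the following MDP $G$.

- At a *root state* $x$, the agent takes an action of $A_0$, or an action $\mathit{Call}_i$ that leads to $(i,x,y_i^0)$.
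- At a *leaf state* $(i,x,y)$, it takes an action of $A_i$, or the action $\mathit{Abort}$ that leads to $x$.

Calls and aborts earn nothing. From now on, $V^*$ denotes the optimal value of $G$.

A deterministic stationary policy of $G$ is exactly a factored policy in the sense of MBB. It consists of a root policy and, for each leaf $i$, a *macro* $\mu_i$ that chooses the action at the states $(i,x,y)$. MBB store $\mu_i$ as a family $\mu_i[s_{0-i}]$, indexed by the part $s_{0-i}$ of $x$ that leaf $i$ cannot see or change.

## Algorithms

Both algorithms maintain macros $\mu=(\mu_1,\dots,\mu_n)$. Let $G_\mu$ be $G$ with every leaf forced to follow its macro, and let $V_\mu$ be the optimal value of $G_\mu$. Clearly $V_\mu\le V^*$. We call $\mu$ *globally optimal* if equality holds. In that case $\mu$, together with a solution of the root, is a factored policy that is optimal from every state of $G$.

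Solving the root process with the macros as additional actions is the same as solving $G_\mu$. Indeed, replacing a macro by its expected reward and exit distribution merely groups the rewards call by call. A call that never returns counts as a move to a terminal state.

Both algorithms start with macros that abort everywhere. The root can then call and abort forever, earning zero, so

$$V_\mu\ge 0\quad\text{initially.} \tag{2}$$

### The Sub-Process Pairs Algorithm

The pair $M_{0+i}$ joins the root with leaf $i$, and has states $(x,y)$. An action of $A_i$ has its usual effect. Every other action first resets $y$ to $y_i^0$. These other actions are those of $A_0$, the macros $\mu_j$ for $j\ne i$, and $\mathit{Abort}$, which only resets.

This description contains our two corrections. MBB's displayed Bellman equation keeps $y$ across a root action, although control has left the leaf. They also omit $\mathit{Abort}$ as unnecessary. Whenever that omission leaves the optimal values of the pairs unchanged, solutions without $\mathit{Abort}$ also solve our pairs, and Theorem 1 covers them.

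```
1: Start with macros that always abort.
2: repeat
3:    for each leaf i, in any order, do
4:       Solve the pair M_{0+i}, obtaining σ.
5:       Let μ_i follow σ where σ chooses in A_i, and abort elsewhere.
6: until an iteration changes no macro
```
Algorithm 1: Sub-process pairs

**Theorem 1.** *Assume reset, with pairs defined as above. However ties are broken, Algorithm 1 reaches globally optimal macros in finitely many iterations and cannot stop earlier, and its macros remain globally optimal afterwards. If it keeps $\mu_i$ whenever $\mu_i$ already permits the optimal value of the pair, it stops after finitely many iterations.*

*Proof.* Consider one solve of $M_{0+i}$, turning $\mu$ into $\mu'$. Let $U$ be the optimal value of $G$ when only the leaves $j\ne i$ are forced to follow their macros. We claim that

$$V_{\mu'}=U\ge V_\mu. \tag{3}$$

Forcing leaf $i$ as well cannot help, so $U\ge V_\mu$ and $U\ge V_{\mu'}$. For the converse, identify $x$ with the pair state $(x,y_i^0)$, and $(i,x,y)$ with $(x,y)$. A policy attaining $U$ can be played in the pair by skipping its $\mathit{Call}_i$ moves, so $\sigma$ earns at least $U$. In turn, $\sigma$ can be played in $G_{\mu'}$: follow it in leaf $i$ until it selects an action $b\notin A_i$, abort, execute $b$ from the root unless $b=\mathit{Abort}$, and call leaf $i$ again. Thus $V_{\mu'}\ge U$ at the root and in leaf $i$. In any other leaf, both functions are obtained from their root values by running the same macro. This proves (3).

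So $V_\mu$ never decreases. Since there are finitely many $\mu$, some full iteration leaves $V_\mu$ unchanged, and the algorithm cannot stop before such an iteration. During it, (3) gives $V_\mu=U$ for every $i$. Hence $V_\mu$ is unimprovable in $G$ at the root and in every leaf. By (2) and Lemma 1, $V_\mu=V^*$, and by (3) this persists. Under the stated tie rule, this iteration changes no macro and the algorithm stops. □

### The Abort-Update Algorithm

This algorithm solves the root and the leaves separately. In the *leaf problem* for $i$, aborting at $(i,x,y)$ ends the run and pays $V_\mu(x)$. The problem splits into independent MDPs, one for each $s_{0-i}$.

```
1: Start with macros that always abort.
2: repeat
3:    Solve the root with the current macros, and put V = V_μ.
4:    for each leaf i and each s_{0-i} do
5:       Solve the leaf problem with abort payoff V, obtaining σ with value W.
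6:       Set μ_i(s) = σ(s) at the states s where W(s) > V(s).
7: until an iteration changes no macro
```
Algorithm 2: Abort-update

Line 6 is the tie rule. The test is local, because $V(s)$ is the value of the old macro in the leaf problem. Policy iteration started from the old macro obeys the rule automatically, since it switches actions only where it strictly gains value.

**Theorem 2.** *Assume reset, with ties resolved as in line 6. Then Algorithm 2 stops after finitely many iterations, and its final policy is globally optimal.*

*Proof.* Consider one iteration, turning $\mu$ into $\mu'$. Let $\pi$ be the factored policy after line 3, with value $V=V_\mu$. Let $\pi'$ combine the same root policy with $\mu'$, and let $V'$ be its value. Extend $W$ to root states by $W=V$. The old macros are candidates in the leaf problems, so $W\ge V$. Put

$$E=\{s: W(s)=V(s)\}.$$

This set contains all root states. The policy $\pi'$ follows $\pi$ on $E$ and $\sigma$ off $E$.

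We show that $V'\ge W$. Let $\delta=\max\{0,\ \max_s (V-V')(s)\}$ be the largest loss. From any state $s$, the policies $\sigma$ and $\pi'$ act alike until the first time $\tau\ge0$ at which the run is in $E$. From there on, $W$ counts $W(s_\tau)=V(s_\tau)$, while $V'$ counts $V'(s_\tau)$. Therefore

$$W(s)-V'(s)=\mathbb E\big[(V-V')(s_\tau)\,\mathbf 1_{\tau<\infty}\big]\le\delta. \tag{4}$$

Suppose $\delta>0$, and let $D$ be the non-empty set where $V-V'=\delta$. For $s\in D$, (4) gives $W(s)\le V'(s)+\delta=V(s)$. So $s\in E$, and $\pi$ and $\pi'$ take the same action $a$ at $s$. Subtracting their one-step equations yields

$$\delta=\sum_{s'}T(s,a,s')\,(V-V')(s').$$

An average of numbers at most $\delta$ equals $\delta$ only if all those with positive weight do. Hence every possible successor of $s$ lies in $D$. Started in $D$, the two policies thus stay in $D$ and act identically forever. This gives $V=V'$ on $D$, a contradiction. So $\delta=0$, and (4) yields

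$$V_{\mu'}\ \ge\ V'\ \ge\ W\ \ge\ V_\mu. \tag{5}$$

The last inequality is strict at any state where a macro changes. Since there are finitely many $\mu$, the algorithm stops. In its final iteration $\mu'=\mu$, so (5) gives $W=V_\mu$. Now $V_\mu$ is unimprovable at root states because it is the optimal value of $G_\mu$, and at leaf states because $W$ is the optimal value of the leaf problems. By (2), (5) and Lemma 1, $V_\mu=V^*$. □

## Examples

The proofs do not depend on this section. It shows that our conventions cannot simply be dropped.

**Ties in abort-update.** Take one leaf and no primitive root actions. The only leaf action is available while the goal is open, and achieves it for a reward of 1. The first iteration puts this action into the macro. In the second, the root value is 1, so aborting also pays 1. If ties go to $\mathit{Abort}$ and the solver's policy is adopted everywhere, the macro is erased and the algorithm is back at its start. The value alternates between 0 and 1 forever. Thus an arbitrary fixed tie-breaking strategy is not enough.

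**Ties in the pairs algorithm.** Take two leaves, each with one action that completes a goal worth 0. Every policy is optimal. Suppose the solver makes leaf 1 act exactly when leaf 2 does not, and makes leaf 2 act exactly when leaf 1 does. Then the macros change in every iteration, and the algorithm never stops.

**Omitting *Abort* from a pair.** Take one leaf, two units of a shared resource and no primitive root actions. The only leaf action, available while the goal is open, costs one unit. With probability $1/2$ it achieves the goal for a reward of 1. Otherwise it jams a private instrument, and further attempts fail until a reset. A pair without $\mathit{Abort}$ never resets, and its macro earns $1/2$. Aborting after a failure and calling the leaf again earns $3/4$.

**Keeping private variables across root actions.** Take one leaf and one irreversible root action, *Drive*. Before driving, the leaf can either complete its goal for 1 or make a private preparation. After driving, it can only complete the goal for 2, and only if prepared. A pair that keeps $y$ chooses to prepare and drive. Under reset the resulting macro earns 0, while the optimum is 1.

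## Summary and Related Work

Under the reset assumption and the stated conventions, both convergence theorems follow from the monotonicity of $V_\mu$ and Lemma 1. The proofs apply to any exact solver, and do not need MBB's simplifying assumption that macros terminate.

MBB's proofs, the only earlier ones we know, rely on the theory of temporally extended actions (Sutton *et al.* 1999), on policy iteration with partial improvements (Littman *et al.* 1995) and on asynchronous policy iteration (Bertsekas and Tsitsiklis 1996). Such convergence results are usually stated for discounted or stochastic shortest-path problems. Applying them here takes further argument, because a call followed by an abort is an undiscounted cycle of reward zero. Our argument about the set $D$ handles such cycles directly.

The ingredients have precedents. Recording the point of control in the state is a device of Parr and Russell (1998). Solving regions of an MDP against boundary values appears in (Dean and Lin 1995) and (Hauskrecht *et al.* 1998). The argument about $D$ is the classical maximum principle for Markov chains, and related extremal arguments are used in strategy improvement (Chatterjee *et al.* 2012).

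The closest result to inequality (5) is Proposition 18 of Auger, Badin de Montjoye and Strozecki (2021), on simple stochastic games. It states that an improvement made against frozen exit values is an improvement in the full game, provided the strategy changes only where its value rises. That principle, with the tie rule of line 6, is already theirs. Their proof covers two players, and proceeds through a sequence of concatenated strategies, an analysis of absorbing sets and a passage to the limit. For the one-player case needed here, equation (4) and the maximum principle replace all three steps.

Other analyses of hierarchical methods use a contraction, obtained from discounting (Mankowitz *et al.* 2016) or from uniform termination (Liu and Jing 2026), or reduce to asynchronous value iteration (Watanabe *et al.* 2024). The proofs above need none of these tools.
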